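# When Does Differential Privacy Destroy Identification?

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy makes estimates less precise. We determine when it also prevents a parameter from being recovered by any private mechanism, however large the sample. Throughout, the parameter lies in a compact subset of $\mathbb R^p$.

With a trusted curator, we let the sample be the first $N$ terms of one infinite sequence with arbitrary dependence, heterogeneity and nuisance parameters. We keep $\varepsilon$ bounded and let $\delta\to0$. A parameter has a strongly consistent private estimator if and only if it has a strongly consistent estimator on which each fixed finite group of individuals has vanishing influence. Neither the global nor the local sensitivity of that estimator needs to vanish. The analogous statement for consistency in probability is false. For any fixed law of the data, such as one induced by a prior, we also find all weak limits of private estimators: they form the closure of the private mechanisms applied to the infinite population. Under such a law, the quantities that can be recovered exactly are those measurable with respect to the tail $\sigma$-field.

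Without a trusted curator, for i.i.d. data and $\delta=0$, a parameter is identified if and only if it can be estimated consistently from finite tabulations. Some root-$N$ estimable parameters, which depend on the records to unlimited precision, fail this test and are not identified for any finite $\varepsilon$.

**JEL Classification:** C13, C14, C18, C81.

**Keywords:** Differential privacy; identification; dependent data; limits of experiments; tail $\sigma$-field; local privacy.

## 1 Introduction

Administrative and commercial records increasingly reach economists only through a privacy mechanism. The usual analysis of such a mechanism asks how much precision it costs. For an econometrician, another question comes first: can the parameter still be learned at all? The standard guarantee is the following.

**DEFINITION 1** ([7]). *A randomized estimator $\hat\theta_N$ is $(\varepsilon,\delta)$-differentially private if, for all datasets $z,z'$ that differ in one record and all Borel sets $B$,*
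$$\Pr(\hat\theta_N\in B\mid z)\le e^{\varepsilon}\Pr(\hat\theta_N\in B\mid z')+\delta. \tag{1.1}$$

Komarova and Nekipelov [17] proposed studying identification under (1.1) through the set of weak limits of private estimators. They examined *global sensitivity*, the largest change in an estimator that one record can cause. For standard regression discontinuity and treatment effect estimators it does not vanish, and they concluded that versions with additive noise have random limits. They suggested that nuisance parameters may cause similar failures elsewhere.

Those results concern particular estimators and one class of mechanisms. They do not say which parameters are lost under every mechanism, or what the set of limits contains. We address both questions with three results.

The first is a necessary and sufficient condition for identification (Theorem 1). The model may be any family of laws for an infinite sequence of records. Keep $\varepsilon$ bounded and let $\delta\to0$. A private estimator can recover the parameter along almost every data sequence exactly when some ordinary estimator does so while becoming insensitive to the first $k$ individuals, for each fixed $k$. That estimator may be at the mercy of a single record at every sample size, provided that no fixed group keeps its influence forever. Nuisance parameters play no part in the criterion.

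The second result describes the set of limits under any fixed law of the data (Theorems 2 and 3). Up to closure, it consists of the mechanisms that satisfy (1.1) on the infinite population, with the same $\varepsilon$ and $\delta$. So identification under privacy has a population formulation after all. What can be learned exactly is the tail $\sigma$-field.

The third result concerns i.i.d. data that nobody is trusted to pool, with $\delta=0$ (Theorems 4 and 5). The identified parameters are those estimable from finite tabulations. This class is strictly smaller than the one available to a curator, and it grows strictly with the number of records that each data holder may pool. Here privacy can destroy identification even in i.i.d. samples.

The closest earlier work gives sufficient conditions for private estimation. These include small global sensitivity [7], small smooth sensitivity [20], and agreement across subsamples [20, 21]. Pointwise consistent private learning from i.i.d. data is studied in [4]. The equivalence between privacy and robustness [1, 6, 11] requires an estimator that withstands an adversary who chooses which records to corrupt after seeing the sample. Theorem 1 fixes the corrupted records before the sample grows. The two kinds of adversary are compared for i.i.d. samples in [2], using subsampling, which is unavailable here. Private identification of formal languages in the limit is studied in [19]. That dependence lets private outputs reveal individual records was observed in [16].

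For the model without a curator, the connection with expectation queries is due to [14]. Differences in sample or query complexity between related models appear in [9, 12, 14]. Our separations concern the existence of a consistent estimator, and our criterion is in the topological tradition of [5, 18]. To our knowledge, the characterizations below are new. They concern consistency, and we make no claims about optimal rates or computation.

Section 2 treats the trusted curator and Section 3 its absence. Section 4 returns to regression discontinuity and treatment effects. Section 5 concludes. Proofs are in the Appendix.

## 2 Identification with a trusted curator

### 2.1 Preliminaries

Two examples show that sensitivity in a given sample does not decide identification.

**EXAMPLE 1** (Sporadic measurements). Each record is $0$, $1$ or $*$, where $*$ means that no measurement was taken. The model contains every law under which, almost surely, there are infinitely many measurements and all but finitely many equal $\theta\in\{0,1\}$. Measurements may be arbitrarily rare.

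Let $T_N$ be the latest measurement, or $0$ if there is none. Then $T_N\to\theta$ almost surely. At every dataset, changing record $N$ can move $T_N$ by one, so even its local sensitivity never falls. We shall see that $\theta$ is nevertheless identified.

**EXAMPLE 2** (A dominant unit). The first record is a shock $Z_1$, equal to $\pm1$ with equal probability. The others are $Z_i=\theta Z_1+e_i$, where $\theta\in\{-1,1\}$ and the $e_i$ are independent standard normal errors. The sign of $Z_1\sum_{i=2}^NZ_i$ recovers $\theta$.

Reversing $Z_1$ and leaving the other records unchanged turns the law under $\theta$ into the law under $-\theta$. Hence any $(\varepsilon,0)$-private guess of $\theta$ has average error probability at least $1/(1+e^\varepsilon)$, for every $N$. The parameter is not identified.

In the first example the influential individual keeps changing. In the second it is always the same one.

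### 2.2 Formal framework

Records take values in a standard Borel space $\mathcal Z$. A model is any family $\mathcal P$ of laws of $Z=(Z_1,Z_2,\ldots)$. The parameter is a map $\theta:\mathcal P\to\Theta$, where $\Theta\subset\mathbb R^p$ is compact and convex. An estimator $\hat\theta_N$ is a Borel Markov kernel from the first $N$ records to $\Theta$. Its error, averaged over the mechanism noise only, is
$$r_N(z,t)=E\big[\|\hat\theta_N-t\|\,\big|\,z_1,\ldots,z_N\big].$$

**DEFINITION 2.** *The parameter is* weakly identified *under differential privacy if there are $(\varepsilon_N,\delta_N)$-private estimators, with $\sup_N\varepsilon_N<\infty$ and $\delta_N\to0$, such that $r_N(Z,\theta(P))\to0$ in probability under every $P\in\mathcal P$. It is* strongly identified *if this can be achieved with almost sure convergence.*

The definition in [17] asks that every estimator in a given class be consistent. We ask that some private estimator be consistent, so that a failure is due to privacy itself.

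**DEFINITION 3.** *Nonrandomized estimators $T_N$* forget finite groups *if there are Borel functions $S_{k,N}$, $0\le k<N$, such that*
$$\|T_N(u,w)-T_N(u',w)\|\le S_{k,N}(w)\qquad\text{for all }u,u'\in\mathcal Z^k,\ w\in\mathcal Z^{N-k},$$
*and, for each fixed $k$ and each $P\in\mathcal P$, $S_{k,N}(Z_{k+1},\ldots,Z_N)\to0$ almost surely as $N\to\infty$.*

No uniformity in $k$ or $P$ is required. In Example 1, take $S_{k,N}$ to be the indicator that records $k+1,\ldots,N$ all equal $*$.

**THEOREM 1.** *For any model $\mathcal P$ and parameter $\theta:\mathcal P\to\Theta$, the following are equivalent.*

*(i) The parameter is strongly identified under differential privacy.*

*(ii) There are estimators $T_N$ that forget finite groups and converge to $\theta(P)$ almost surely under every $P\in\mathcal P$.*

*(iii) For every $\varepsilon>0$, the parameter is strongly identified by $(\varepsilon,0)$-private estimators.*

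The mechanism in (iii) is built from $T_N$ and $S_{k,N}$ alone. It needs neither the model nor a rate of convergence. For Borel $T_N$, the smallest admissible $S_{k,N}$ is universally measurable, and the theorem also holds with universal measurability in place of Borel measurability throughout.

When $\mathcal Z$ is finite, (ii) says that some estimator remains strongly consistent after any fixed finite set of records is overwritten. Privacy then threatens identification exactly as much as finitely many coding errors do.

The proof uses a reduction that applies to both modes of convergence. For each $l\ge1$, fix a finite cover $\mathcal B_l$ of $\Theta$ by open balls of radius $2^{-l}$ centered in $\Theta$.

**LEMMA 1.** *The parameter is weakly (respectively, strongly) identified if and only if there are statistics $D_N(B)\ge0$, $B\in\bigcup_l\mathcal B_l$, of global sensitivity at most one, such that under every $P\in\mathcal P$:*

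*(a) if $\theta(P)\in B$, then $D_N(B)$ is bounded in probability (almost surely);*

*(b) if $\theta(P)\notin\overline B$, then $D_N(B)\to\infty$ in probability (almost surely).*

*In that case it is so identified by $(\varepsilon,0)$-private estimators for every $\varepsilon>0$.*

The main step is the construction of these statistics. We count disjoint stretches of the data, each of which forces the estimator out of $B$ whatever came before it. One record can spoil at most one stretch. A ball containing the true value is refuted only finitely often, whereas a ball away from it is refuted again and again.

### 2.3 Sharpness of the criterion

One might try to replace (ii) by estimability after deleting finitely many records, or to use convergence in probability. One might also want a single privacy budget for all sample sizes. None of these changes is possible in general.

A stream $(\hat\theta_1,\hat\theta_2,\ldots)$ has *lifetime budget* $\varepsilon$ if the law of its first $N$ terms depends only on the first $N$ records, and the entire stream satisfies (1.1) with $\delta=0$.

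**Proposition 1.**

*(a) There is a model in which $\theta$ is not weakly identified, although for every $k$ it has a strongly consistent estimator that ignores the first $k$ records.*

*(b) There is a model in which $\theta$ is not weakly identified, although it has an estimator that forgets finite groups and is consistent in probability.*

*(c) In Example 1, no stream with a finite lifetime budget is consistent in probability. Consequently, no consistent estimator in that model has global sensitivity tending to zero.*

By (c), Theorem 1 reaches parameters that cannot be recovered by adding noise calibrated to the global sensitivity of a consistent estimator.

### 2.4 Characterization of the limiting set

We now describe the possible limits, whether or not the parameter is identified. Fix a law $\mu$ of $Z$. The leading case is $\mu=\int P\,\pi(dP)$ for a prior $\pi$ on the model. Estimators in this subsection may depend on $\mu$.

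Give $\mathcal Z$ a compact metric that generates its $\sigma$-field, and let $\Omega=\mathcal Z^{\mathbb N}$. Let $\mathbb L(\varepsilon,\delta)$ be the set of weak limits of the laws of $(Z,\hat\theta_N)$, over all sequences of $(\varepsilon_N,\delta_N)$-private estimators with $(\varepsilon_N,\delta_N)\to(\varepsilon,\delta)$.

The first marginal of these laws is fixed. By Lusin's theorem, convergence therefore extends to every bounded integrand that is Borel in the data and continuous in the estimate. In particular, the choice of metric is immaterial.

**DEFINITION 4.** *A* population mechanism *is a Borel Markov kernel $m$ from $\Omega$ to $\Theta$. It is $(\varepsilon,\delta)$-private if (1.1) holds for infinite sequences that differ in one record. We write $\mu\otimes m$ for the joint law of its input and output.*

Let $\mathcal T=\bigcap_k\sigma(Z_{k+1},Z_{k+2},\ldots)$ be the tail $\sigma$-field. A population mechanism is $(0,0)$-private exactly when it is $\mathcal T$-measurable.

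**THEOREM 2.** *For every law $\mu$, every $\varepsilon\in[0,\infty)$ and every $\delta\in[0,1)$,*
$$\mathbb L(\varepsilon,\delta)=\text{weak closure of }\{\mu\otimes m:\ m\text{ is an }(\varepsilon,\delta)\text{-private population mechanism}\}.$$
*This set is convex and compact.*

*If $(\varepsilon,\delta)\ne(0,0)$, each element is the limit of estimators that are $(\varepsilon,\delta)$-private for every $N$.*

*The set $\mathbb L(0,0)$ consists exactly of the laws $\mu\otimes m$ with $m$ measurable with respect to $\mathcal T$. Each is the limit of $(\varepsilon_N,0)$-private estimators for some sequence $\varepsilon_N\to0$.*

A population mechanism may use long-run averages and other discontinuous functions of the whole sequence. The theorem says that it can be imitated in finite samples with no loss in the privacy constants.

**THEOREM 3.** *Let $\vartheta$ be any $\Theta$-valued random vector defined jointly with $Z$, and let mechanism noise be independent of $(\vartheta,Z)$. The following are equivalent.*

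*(i) Some $(\varepsilon_N,\delta_N)$-private estimators with $\sup_N\varepsilon_N<\infty$ and $\delta_N\to0$ converge to $\vartheta$ in probability.*

*(ii) $\vartheta=\tau(Z)$ almost surely for a $\mathcal T$-measurable function $\tau$.*

*(iii) For every $\varepsilon>0$, a stream with lifetime budget $\varepsilon$ converges to $\vartheta$ almost surely.*

Take $\vartheta=\theta(P)$ with $P$ drawn from a prior. The distinctions in Proposition 1 then disappear once a set of laws of prior probability zero is discarded.

Taking $\vartheta$ to be an attribute of one individual gives a statement about disclosure. Some private release reveals that attribute exactly if and only if the tail determines it.

For countable models there is no exceptional set.

**COROLLARY 1.** *In a countable model, weak and strong identification coincide. They hold if and only if any two laws with different parameter values are mutually singular on $\mathcal T$. For product laws $\bigotimes_iP_i$ and $\bigotimes_iQ_i$, this singularity is equivalent to*
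$$\sum_i\Big(1-\int\sqrt{dP_i\,dQ_i}\Big)=\infty .$$

## 3 Identification without a trusted curator

In this section the records are i.i.d. with law $Q$ in an arbitrary family $\mathcal Q$, and $\theta:\mathcal Q\to\Theta$. Consistency means convergence in probability under every $Q\in\mathcal Q$.

**DEFINITION 5.** *A* local protocol *starts with public randomness and runs for a fixed finite number of rounds, which may depend on $N$. In each round, the transcript so far selects an individual. That individual publishes a message whose law depends only on their own record and the transcript. The estimate is a function of the final transcript. The protocol is $\varepsilon$-private if the transcript satisfies (1.1) with $\delta=0$. All spaces are standard Borel, and all maps and kernels are Borel.*

Individuals may be questioned repeatedly and adaptively, as in [12].

Given Borel sets $A_1,A_2,\ldots\subset\mathcal Z$, call a function $f$ on $\mathcal Q$ *continuous in* $(A_j)$ if $f(Q_l)\to f(Q)$ whenever $Q_l,Q\in\mathcal Q$ and $Q_l(A_j)\to Q(A_j)$ for every $j$.

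**THEOREM 4.** *For i.i.d. records, the following are equivalent.*

*(i) The parameter is consistently estimable by $\varepsilon_N$-private local protocols for some finite, possibly unbounded, sequence $\varepsilon_N$.*

*(ii) For every sequence with $N\varepsilon_N^2\to\infty$, it is consistently estimable by noninteractive $\varepsilon_N$-private local protocols in which each individual sends at most one bit.*

*(iii) For some Borel sets $(A_j)$, the parameter is a pointwise limit on $\mathcal Q$ of $\Theta$-valued functions continuous in $(A_j)$.*

*(iv) It is consistently estimable, without privacy, from the cell counts of finite Borel partitions of $\mathcal Z$ that depend only on $N$.*

Thus interaction, public randomness and large $\varepsilon$ add nothing to identification. Pooling records does add something. Suppose that the participants in Definition 5 are data holders, each with $m$ distinct records, and that the number of holders grows. For real-valued records, define
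$$\theta_m(Q)=Q^{m+1}\{Z_1+\cdots+Z_{m+1}\text{ is rational}\}.$$

**THEOREM 5.** *Let $m\ge1$, and let $\mathcal Q$ contain all laws on $\mathbb R$. If each holder has $m$ records, no sequence of protocols with finite $\varepsilon_N$ estimates $\theta_m$ consistently. If each holder has $m+1$ records, or there is a trusted curator, then $\theta_m$ is estimable at rate $N^{-1/2}$, uniformly over $\mathcal Q$, for every fixed $\varepsilon>0$.*

The case $m=1$ is the local model. The parameter $\theta_m$ depends on the records to unlimited precision. By Theorem 4(iv), this feature is unavoidable: local privacy preserves every parameter that can be estimated from records rounded to finitely many values.

## 4 Regression discontinuity design and average treatment effect

With a trusted curator and stationary data, nothing is lost.

**COROLLARY 2.** *Suppose that every law in $\mathcal P$ is strictly stationary. If $\theta$ has an estimator consistent in probability (almost surely), then it is weakly (strongly) identified under differential privacy.*

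For i.i.d. data this is essentially the subsample-and-aggregate principle of [20, 21]. It covers the regression discontinuity and treatment effect parameters of [17] whenever their usual estimators are consistent. The random limits found there come from the choice of mechanism.

Theorem 1 also covers designs with no stationarity and no density at the cutoff.

**Proposition 2.** *Let $Z_i=(X_i,Y_i)\in\mathbb R\times[0,1]$. Suppose that under each law in the model:*

- *$E[Y_i\mid X_i,Z_1,\ldots,Z_{i-1}]=g(X_i)$ for an unknown function $g$ with one-sided limits at a known cutoff $c$;*
- *almost surely, the $X_i$ accumulate at $c$ from both sides.*

*Then $g(c+)-g(c-)$ is strongly identified under differential privacy.*

The running variable may respond to past outcomes and may approach the cutoff arbitrarily slowly. For a fixed design and unrestricted $g$, accumulation from both sides is necessary even without privacy.

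Under i.i.d. sampling, both parameters also survive the removal of the curator.

**Proposition 3.** *For i.i.d. records with $Y\in[0,1]$, the conditions of Theorem 4 hold for:*

*(a) the jump $g(c+)-g(c-)$ of $g(x)=E[Y\mid X=x]$, if these limits exist and $X$ falls in each of $(c-h,c)$ and $(c,c+h)$ with positive probability for every $h>0$;*

*(b) the average treatment effect under unconfoundedness, $E\{E[Y\mid D=1,X]-E[Y\mid D=0,X]\}$, if $0<\Pr(D=1\mid X)<1$ almost surely.*

## 5 Conclusion

With a trusted curator, bounded $\varepsilon$ and vanishing $\delta$, a parameter is strongly identified exactly when it can be recovered without lasting dependence on any fixed group of individuals. Under a given prior, the recoverable quantities are the tail-measurable ones, and the other possible limits are described by private mechanisms on the population. Without a curator, pure privacy limits i.i.d. data to what finite tabulations can reveal.

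Two questions remain open. Proposition 1(c) shows that a lifetime budget needs its own criterion when consistency is required at every law. Our arguments also use one growing data sequence, and they do not cover triangular arrays.

## 6 Appendix

Fix $z^\circ\in\mathcal Z$, and let $z^{(k)}$ be $z$ with its first $k$ records replaced by $z^\circ$. Let $\Delta$ be the diameter of $\Theta$. When the $\varepsilon_N$ are bounded, let $\bar\varepsilon>0$ be a bound.

Iterating (1.1) and integrating over level sets gives the group privacy inequality. If $z,z'$ differ in at most $k$ records and $0\le h\le\Delta$, then
$$E[h(\hat\theta_N)\mid z]\le e^{k\bar\varepsilon}\big(E[h(\hat\theta_N)\mid z']+k\delta_N\Delta\big). \tag{6.1}$$

We also use three standard facts [7]. Laplace noise of scale $1/\varepsilon$ makes a statistic of global sensitivity one $(\varepsilon,0)$-private. Budgets add under composition. Post-processing preserves privacy.

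### 6.1 Proofs of the results in Section 2

**Proof of Lemma 1.** Suppose that $\hat\theta_N$ identifies $\theta$. Put
$$p_N(z)=\Pr(\hat\theta_N\in B\mid z),\qquad c_N=\frac{\delta_N}{e^{\bar\varepsilon}-1}+\frac1N .$$
For datasets differing in one record, (1.1) gives $p_N(z)+c_N\le e^{\bar\varepsilon}(p_N(z')+c_N)$. Therefore
$$D_N(B)=\frac1{\bar\varepsilon}\log\frac{1+c_N}{p_N+c_N}$$
is nonnegative and has sensitivity at most one. In the relevant mode of convergence, $p_N\to1$ if $\theta(P)\in B$, and $p_N\to0$ if $\theta(P)\notin\overline B$. This gives (a) and (b).

Conversely, suppose that the statistics exist. For $l\le N$ and $B\in\mathcal B_l$, release $D_N(B)$ plus independent Laplace noise of scale $2^l|\mathcal B_l|/\varepsilon$. The total budget is at most $\varepsilon$.

Let $\hat B_l$ be the ball with the smallest released value in $\mathcal B_l$. Let $L$ be the largest $l\le N$ such that the closures of $\hat B_1,\ldots,\hat B_l$ have a common point. Output the center of $\hat B_L$.

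Fix $l$. The noise at levels $1,\ldots,l$ has a law that does not depend on $N$. At each of these levels, some ball contains $\theta(P)$ and has a bounded statistic. The finitely many balls whose closures miss $\theta(P)$ have diverging statistics. Hence, with probability tending to one, the closures of $\hat B_1,\ldots,\hat B_l$ all contain $\theta(P)$.

On that event $L\ge l$, and the closures of $\hat B_L$ and $\hat B_l$ meet. The error is then at most $3\cdot2^{-l}$. In the almost sure case, the same argument applies conditionally on almost every data sequence. Since $l$ is arbitrary and $\Theta$ is bounded, the result follows. ■

**Proof of Theorem 1.** Clearly (iii) implies (i).

*(ii) implies (iii).* For $0\le k<n$, let $T_{k,n}=T_n(z^{(k)})$. Both $T_{k,n}$ and $S_{k,n}$ depend only on the records in the window $(k,n]=\{k+1,\ldots,n\}$. By Definition 3,
$$\|T_n(z)-T_{k,n}\|\le S_{k,n}. \tag{6.2}$$
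Say that $(k,n]$ *refutes* $B$ if $\operatorname{dist}(T_{k,n},B)>S_{k,n}$. By (6.2), this implies $T_n(z)\notin B$.

Let $D_N(B)$ be the largest number of pairwise disjoint windows in $(0,N]$ that refute $B$. Changing one record affects at most one window in any disjoint family. Thus $D_N(B)$ has global sensitivity at most one.

Fix a data sequence on which $T_n\to\theta(P)$ and $S_{k,n}\to0$ for every $k$. Almost every sequence has these properties.

If $\theta(P)\in B$, then $T_n\in B$ for all $n$ beyond some $n_0$. Every refuting window lies in $(0,n_0]$, so $D_N(B)\le n_0$ for all $N$.

If $\theta(P)\notin\overline B$, fix any $k$. By (6.2), $T_{k,n}\to\theta(P)$, so $(k,n]$ refutes $B$ for all large $n$. Starting each window where the previous one ends gives infinitely many disjoint refuting windows. Thus $D_N(B)\to\infty$. Lemma 1 now gives (iii).

*(i) implies (ii).* Let $T_N(z)=E[\hat\theta_N\mid z]$. Then $\|T_N(Z)-\theta(P)\|\le r_N(Z,\theta(P))\to0$ almost surely. Define
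$$S_{k,N}=2e^{k\bar\varepsilon}\Big(r_N\big(z^{(k)},T_N(z^{(k)})\big)+k\delta_N\Delta\Big).$$
This is a Borel function of $z_{k+1},\ldots,z_N$. Apply (6.1) with $h(t)=\|t-T_N(z^{(k)})\|$. It shows that $T_N$ is within $S_{k,N}/2$ of $T_N(z^{(k)})$, whatever the first $k$ records are. Hence the bound in Definition 3 holds.

Finally, the triangle inequality and (6.1) give
$$r_N\big(Z^{(k)},T_N(Z^{(k)})\big)\le2r_N\big(Z^{(k)},\theta(P)\big)\le2e^{k\bar\varepsilon}\big(r_N(Z,\theta(P))+k\delta_N\Delta\big).$$
The right side tends to zero almost surely, and so does $S_{k,N}$. ■

**Proof of Proposition 1.** Throughout, $\Theta=[0,1]$.

(a) Use deterministic binary sequences. Let $\theta=0$ for the zero sequence, and $\theta=1$ for every sequence with infinitely many ones. The estimator $\max(z_{k+1},\ldots,z_N)$ is consistent for each $k$.

Suppose that $\hat\theta_N$ weakly identifies $\theta$. By (6.1), $E[\hat\theta_N\mid z]\to0$ for every $z$ with finitely many ones. Build a sequence by inserting ones successively. After each insertion, append zeros until $E[\hat\theta_N\mid z]<1/2$. The resulting sequence has $\theta=1$, which contradicts consistency.

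(b) Take the records and the estimator $T_N$ of Example 1. Let the model contain every law with infinitely many measurements almost surely under which $T_N$ converges in probability to a constant $\theta\in\{0,1\}$. The estimator still forgets finite groups.

Suppose that $\hat\theta_N$ weakly identifies $\theta$. Put $p_N(z)=\Pr(\hat\theta_N>1/2\mid z)$ and $\gamma=e^{-\bar\varepsilon}/4$. We use the locking argument of [3]: every finite string $u$ has an extension $v$ by symbols from $\{0,*\}$ such that
$$p_N(v**\cdots)\le\gamma\quad\text{for all }N\ge|v|. \tag{6.3}$$
Otherwise, starting from $u$, we could repeatedly append a $0$ and then enough $*$'s to reach a time with $p_N>\gamma$. The resulting deterministic sequence would have $\theta=0$ and would contradict consistency.

Now construct a law in stages, starting with the single record $1$. Before stage $s$, the first $n_s$ records take finitely many possible values. Reserve $s$ consecutive slots of time, and choose one uniformly at random. Fill the other slots with $*$. In the chosen slot, extend the preceding string to a string $v$ satisfying (6.3), append a $1$, and pad with $*$. The slot lengths can be fixed successively in advance, because only finitely many strings can precede each slot. Let $n_{s+1}$ be the end of the last slot.

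During stage $s$, $T_N$ can equal $0$ only within the chosen slot. Thus $\Pr(T_N=0)\le1/s$, and the law belongs to the model with $\theta=1$. At $N=n_{s+1}$, however, the data differ in one record from a string covered by (6.3). Hence $p_N\le1/4+\delta_N$, a contradiction.

(c) Consider a stream with lifetime budget $\varepsilon$. For a finite string $u$, let $\nu_u$ be the law of the stream on the data $u**\cdots$. Put
$$\varphi_N=1\{\hat\theta_N>1/2\},\qquad a(u)=\liminf_N\nu_u(\varphi_N).$$
Exchanging the roles of $0$ and $1$ if necessary, assume that $a(\emptyset)\le1/2$.

Fix $u$. Choose a subsequence along which $\nu_u(\varphi_N)\to a(u)$ and $\varphi_N$ converges weakly in $L^2(\nu_u)$ to some $\varphi$. Let $\varphi^t$ be the conditional expectation of $\varphi$ given the first $t$ outputs. Then $\varphi^t\to\varphi$ in $L^1(\nu_u)$.

Let $u'$ be $u$, padded with $*$ to length $t$ and followed by a $1$. The law $\nu_{u'}$ has density at most $e^\varepsilon$ with respect to $\nu_u$, and the two laws agree on the first $t$ outputs. Therefore
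$$a(u')\le\nu_{u'}(\varphi)\le a(u)+e^\varepsilon\|\varphi-\varphi^t\|_{L^1(\nu_u)}.$$

A sufficiently late measurement thus raises $a$ by arbitrarily little. Insert ones successively, keeping the total increase below $1/6$. Before each insertion, wait past a time at which $\nu_u(\varphi_N)<2/3$. The resulting sequence has $\theta=1$, so the stream is inconsistent.

Finally, suppose that a consistent estimator had global sensitivity at most $G_N$, with $0<G_N\to0$. Adding Laplace noise of scale $\sqrt{G_N}$ and projecting onto $\Theta$ would give a consistent $(\sqrt{G_N},0)$-private estimator. Updating it only along a sufficiently sparse subsequence would give a consistent stream with finite lifetime budget. ■

**Proof of Theorem 2.** Suppose first that $(\varepsilon,\delta)\ne(0,0)$. Rounding outputs to a fine finite subset $A\subset\Theta$ preserves privacy and changes joint laws arbitrarily little in the weak topology, uniformly over mechanisms. We may therefore work with outputs in such a set $A$.

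*Step 1: removing a small violation.* Suppose that a mechanism $g$ satisfies (1.1) with $\delta+\eta$ in place of $\delta$. Mix it with the uniform law on $A$, giving that law weight $s$, and call the mixture $g'$. For nonempty $B\subset A$ and neighboring inputs,
$$g'(z)(B)-e^\varepsilon g'(z')(B)\le\delta+\eta-s\Big(\delta+\frac{e^\varepsilon-1}{|A|}\Big).$$
The bracket is positive. Hence $g'$ is $(\varepsilon,\delta)$-private for a weight $s$ that tends to zero with $\eta$.

An $(\varepsilon_N,\delta_N)$-private estimator is a population mechanism whose violation is at most $|e^{\varepsilon_N}-e^\varepsilon|+|\delta_N-\delta|\to0$. This proves that $\mathbb L(\varepsilon,\delta)$ is contained in the stated closure.

*Step 2: continuous approximation.* We use a duality argument in the style of [22]. Let $m$ be a private population mechanism with outputs in $A$.

The pairs of sequences differing in at most one record form a closed subset $R$ of the compact space $\Omega^2$. Let $\Lambda$ be the subprobability measures on $R\times\{B:B\subset A\}$. This set is convex and weakly compact. Let $\mathcal C$ be the convex set of continuous maps from $\Omega$ to the probability simplex on $A$. Define
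$$v_g(z,z',B)=g(z)(B)-e^\varepsilon g(z')(B)-\delta,$$
$$\Psi(g,\lambda)=\int\|g-m\|_1\,d\mu+\int v_g\,d\lambda .$$

The function $\Psi$ is convex in $g$, and it is affine and continuous in $\lambda$. Under these conditions, Fan's minimax theorem [8] gives
$$\inf_{g\in\mathcal C}\max_{\lambda\in\Lambda}\Psi(g,\lambda)=\max_{\lambda\in\Lambda}\inf_{g\in\mathcal C}\Psi(g,\lambda).$$

Fix $\lambda$, and let $\lambda_1,\lambda_2$ be its two marginals on $\Omega$. Continuous maps approximate $m$ in $L^1(\mu+\lambda_1+\lambda_2)$. After Euclidean projection onto the simplex, they belong to $\mathcal C$ and still approximate $m$. Since $v_m\le0$ everywhere, $\inf_g\Psi(g,\lambda)\le0$. It follows that
$$\inf_{g\in\mathcal C}\Big\{\int\|g-m\|_1\,d\mu+(\max v_g)^+\Big\}=0 .$$
By Step 1, $m$ is an $L^1(\mu)$ limit of continuous mechanisms that are exactly $(\varepsilon,\delta)$-private.

*Step 3: finite samples.* For such a continuous mechanism $g$, the estimators $g(z_1,\ldots,z_N,z^\circ,z^\circ,\ldots)$ are $(\varepsilon,\delta)$-private and converge uniformly to $g$.

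Fix a metric for weak convergence and an element of the stated closure. For each $j$, we now have a private estimator, using some number $N_j$ of records, whose joint law is within $1/j$ of that element. Take the $N_j$ increasing, and use the $j$th estimator for $N_j\le N<N_{j+1}$. This proves the reverse inclusion.

*Step 4: the case $\varepsilon=\delta=0$.* A $\mathcal T$-measurable mechanism is $(1/j,0)$-private for every $j$. Steps 2 and 3, with budget $1/j$ at stage $j$, show that every element of the stated closure is attained with $\varepsilon_N\to0$.

Conversely, let $\mu\otimes m\in\mathbb L(0,0)$, and let $h$ be continuous on $\Theta$. The bounded functions $f_N(z)=E[h(\hat\theta_N)\mid z]$ converge weakly in $L^2(\mu)$ to $f(z)=\int h\,dm(z)$. For each $k$, (1.1) gives
$$\sup_z|f_N(z)-f_N(z^{(k)})|\to0 .$$
Closed subspaces of $L^2(\mu)$ are weakly closed, so $f=E[f\mid Z_{k+1},Z_{k+2},\ldots]$ for every $k$. Reverse martingale convergence gives $f=E[f\mid\mathcal T]$.

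Apply this to a countable dense family of functions $h$. It shows that the regular conditional law of the output given $\mathcal T$ is a version of $m$.

In all cases, convexity follows because mixtures preserve (1.1). Compactness follows because $\Omega\times\Theta$ is compact. ■

**Proof of Theorem 3.** Clearly (iii) implies (i).

Assume (i), and let $T_N(z)=E[\hat\theta_N\mid z]$. By (6.1),
$$\|T_N(Z^{(k)})-\vartheta\|\le e^{k\bar\varepsilon}\big(r_N(Z,\vartheta)+k\delta_N\Delta\big)\to0$$
in probability. Hence $\vartheta=E[\vartheta\mid Z_{k+1},Z_{k+2},\ldots]$ almost surely for every $k$. Reverse martingale convergence gives (ii).

Assume (ii). By Theorem 2, there are $(\varepsilon_N,0)$-private estimators with $\varepsilon_N\to0$ whose joint laws with $Z$ converge to the law of $(Z,\tau(Z))$. The integrand $\|t-\tau(z)\|$ is bounded, Borel in $z$ and continuous in $t$. Thus $E\|\hat\theta_N-\vartheta\|\to0$.

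Choose increasing $N_j$ with $\varepsilon_{N_j}\le\varepsilon2^{-j}$ and $E\|\hat\theta_{N_j}-\vartheta\|\le2^{-j}$. Publish these estimates with independent noise, and repeat the latest one at intermediate times. The budgets sum to at most $\varepsilon$, and the errors at the times $N_j$ are almost surely summable. This proves (iii). ■

**Proof of Corollary 1.** Apply Theorem 3 with a prior that charges every law. Weak and strong identification are then both equivalent to the existence of a $\mathcal T$-measurable $\tau$ with $\tau(Z)=\theta(P)$ almost surely under each $P$.

Such a function gives the stated singularity. Conversely, singularity and countability give tail sets $A_P$ with $P(A_P)=1$ and $Q(A_P)=0$ whenever $\theta(Q)\ne\theta(P)$. Enumerate the model, and let $\tau(z)=\theta(P)$ for the first $P$ with $z\in A_P$. Use a fixed value if there is none.

Two laws are singular on $\mathcal T$ if and only if they are singular on $\sigma(Z_{k+1},\ldots)$ for every $k$. For the nontrivial direction, take the upper limit of the separating sets. By Kakutani's product formula [13], the Hellinger affinity of two product laws is the product of the affinities $\alpha_i=\int\sqrt{dP_i\,dQ_i}$. Singularity on $\mathcal T$ therefore means $\prod_{i>k}\alpha_i=0$ for every $k$. This is equivalent to $\sum_i(1-\alpha_i)=\infty$. ■

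### 6.2 Proofs of the results in Section 3

**Proof of Theorem 4.** Clearly (ii) implies (i). Under (iv), the expectation of each estimator is a polynomial in the cell probabilities, and these expectations converge to $\theta$. Thus (iv) implies (iii).

*(i) implies (iii).* Fix $N$. Let $\nu$ be the law of the transcript when all records equal $z^\circ$. Let $k_i(x)\in L^1(\nu)$ be the density of the transcript when record $i$ alone is changed to $x$. Privacy gives $0\le k_i(x)\le e^{\varepsilon_N}$.

We claim that the transcript at any dataset $z$ has density $\prod_ik_i(z_i)$ with respect to $\nu$. To see this, dominate each round's message law by the average of its laws at $z^\circ$ and at the speaker's record in $z$. For any dataset $w$ with $w_i\in\{z^\circ,z_i\}$, the transcript then has density $\prod_i\phi_i(w_i)$ with respect to a common measure. Here $\phi_i$ collects the factors from the rounds in which $i$ speaks. By privacy, all these laws are absolutely continuous with respect to $\nu$. Dividing by $\prod_i\phi_i(z^\circ)$ gives $k_i(z_i)=\phi_i(z_i)/\phi_i(z^\circ)$ and proves the claim.

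The map $x\mapsto k_i(x)$ is weakly measurable into the separable space $L^1(\nu)$, so it is Borel. For any $\eta>0$, we can therefore partition $\mathcal Z$ into countably many Borel cells $C_j$, on each of which every $k_i$ varies by at most $\eta$ in $L^1(\nu)$. On a product of cells, the transcript density varies by at most $Ne^{N\varepsilon_N}\eta$ in $L^1(\nu)$.

Consequently $Q\mapsto E_Q\hat\theta_N$ is a uniform limit, as $\eta\to0$, of functions
$$Q\mapsto\sum_{j_1,\ldots,j_N}b_{j_1\cdots j_N}\,Q(C_{j_1})\cdots Q(C_{j_N}),\qquad b_{j_1\cdots j_N}\in\Theta .$$
Each is continuous in $(C_j)$ by Scheffé's lemma. Let $(A_j)$ list all the cells obtained for all $N$ and for $\eta=1,1/2,\ldots$. Then every $E_Q\hat\theta_N$ is continuous in $(A_j)$, and $E_Q\hat\theta_N\to\theta(Q)$.

*(iii) implies (ii) and (iv).* We first make the approximations Lipschitz, following the classical argument for functions of the first Baire class. Work with one coordinate of $\theta$, and let $f_l\to\theta$ be as in (iii). Put
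$$a(Q)=(Q(A_j))_j\in[0,1]^{\mathbb N},\qquad \rho(a,a')=\sum_j2^{-j}|a_j-a_j'|.$$
For positive integers $n,r$, define on the whole cube
$$U_{n,r}(a)=\inf_{Q\in\mathcal Q}\Big\{\sup_{l\ge n}f_l(Q)+r\rho(a,a(Q))\Big\},$$
$$L_{n,r}(a)=\sup_{Q\in\mathcal Q}\Big\{\inf_{l\ge n}f_l(Q)-r\rho(a,a(Q))\Big\},$$
$$g_r=\max_{n\le r}\min(L_{n,r},U_{n,r}).$$

All these functions are $r$-Lipschitz. The bounded function $\sup_{l\ge n}f_l$ is lower semicontinuous in $a(Q)$, and $\inf_{l\ge n}f_l$ is upper semicontinuous. Hence, as $r\to\infty$,
$$U_{n,r}(a(Q))\uparrow\sup_{l\ge n}f_l(Q)\ge\theta(Q),\qquad L_{n,r}(a(Q))\downarrow\inf_{l\ge n}f_l(Q)\le\theta(Q).$$

Fix $Q$ and $\eta>0$. Choose $n_0$ such that $|f_l(Q)-\theta(Q)|\le\eta$ for $l\ge n_0$. In the maximum defining $g_r(a(Q))$:

- every term with $n\ge n_0$ is at most $\theta(Q)+\eta$;
- each of the finitely many earlier terms has upper limit at most $\theta(Q)$;
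- the term with $n=n_0$ has lower limit at least $\theta(Q)-\eta$.

Thus $g_r(a(Q))\to\theta(Q)$.

Now divide the individuals into $J$ groups of size $\lfloor N/J\rfloor$, and let $\varepsilon'=\min(\varepsilon_N,1)$. Members of group $j$ report $1\{Z_i\in A_j\}$, flipped with probability $1/(1+e^{\varepsilon'})$. Correct each group mean for the flipping, and truncate it to $[0,1]$. Set the remaining coordinates to zero. The resulting estimate $\hat a$ satisfies
$$\sup_QE_Q\,\rho(\hat a,a(Q))\le C\sqrt{\frac{J}{N\varepsilon'^2}}+2^{-J}$$
for an absolute constant $C$.

Choose $J_N\to\infty$ so that this bound tends to zero. Then choose $r_N\to\infty$ so slowly that $r_N$ times the bound still tends to zero. The estimator $g_{r_N}(\hat a)$ is consistent. Use the same $\hat a$ for all coordinates of $\theta$, and project onto $\Theta$. This proves (ii). Using the empirical frequencies of $A_1,\ldots,A_J$ in place of the noisy ones proves (iv). ■

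**Proof of Theorem 5.** A holder with $m+1$ records can report a randomly flipped indicator that their sum is rational. The corrected average has root mean squared error $O(N^{-1/2})$, uniformly in $Q$. A curator can simulate this protocol.

Suppose that $\theta_m$ could be estimated consistently with $m$ records per holder. The transcript is $m\varepsilon_N$-private with respect to each holder's entire input. Apply Theorem 4 to the model $\{Q^m\}$ on $\mathbb R^m$. It shows that $\theta_m$ is a pointwise limit of functions continuous in $(Q^m(A_j))_j$, for some Borel sets $A_j\subset\mathbb R^m$.

We use a category argument familiar from the study of the Vitali equivalence relation; see [10]. It rests on two facts from [15, Theorems 8.38 and 24.14]:

- Countably many Borel real functions on a Polish space all have continuous restrictions to some dense $G_\delta$ set.
- A pointwise limit of continuous real functions on a nonempty Polish space has a point of continuity.

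For $x=(x_0,\ldots,x_m)$, let $Q_x$ put mass $1/(m+1)$ on each coordinate of $x$. Then $Q_x^m(A_j)$ is an average of terms $1_{A_j}(x_{i_1},\ldots,x_{i_m})$. Each term omits at least one coordinate.

For each $i$, choose a dense $G_\delta$ set $G_i\subset\mathbb R^m$ on which all terms omitting $x_i$ are continuous, as functions of the remaining coordinates $x_{-i}$. Put
$$G=\{x:\ x_{-i}\in G_i\text{ for every }i\}.$$
This is a dense $G_\delta$ subset of $\mathbb R^{m+1}$, and hence a Polish space. Every map $x\mapsto Q_x^m(A_j)$ is continuous on $G$. Therefore the restriction of $x\mapsto\theta_m(Q_x)$ to $G$ has a point of continuity.

For rational $q$, let $H_q=\{x:\sum_ix_i=q\}$. Each projection $x\mapsto x_{-i}$ is a homeomorphism from $H_q$ onto $\mathbb R^m$. Thus $G\cap H_q$ is dense in $H_q$, and the union of these sets is dense in $G$. On this union,
$$\theta_m(Q_x)\ge(m+1)^{-(m+1)}.$$

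On the other hand, the points for which $1,x_0,\ldots,x_m$ are linearly independent over the rationals form a comeager set. They are also dense in $G$, and at these points $\theta_m(Q_x)=0$. There is therefore no point of continuity, a contradiction. ■

### 6.3 Proofs of the results in Section 4

**Proof of Corollary 2.** Let $T_n$ be the given estimator. Put $n=\lfloor\sqrt N\rfloor$ and $J=N-n+1$, and define
$$D_N(B)=\frac1n\Big(\#\{0\le t<J:\ T_n(Z_{t+1},\ldots,Z_{t+n})\notin B\}-\frac J2\Big)^+ .$$
Each record belongs to at most $n$ windows, so the sensitivity is at most one.

Fix $\eta>0$, and let $F_N$ be the fraction of windows whose estimate is farther than $\eta$ from $\theta(P)$. By stationarity, $EF_N=P(\|T_n-\theta(P)\|>\eta)\to0$.

If $T_n$ is strongly consistent, the ergodic theorem gives, for every $n_0$,
$$\limsup_NF_N\le P\Big(\sup_{l\ge n_0}\|T_l-\theta(P)\|>\eta\ \Big|\ \mathcal I\Big)\quad\text{almost surely},$$
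where $\mathcal I$ is the invariant $\sigma$-field. The right side decreases to zero as $n_0\to\infty$.

In the relevant mode of convergence, therefore, $D_N(B)\to0$ if $\theta(P)\in B$. Since $J/n\to\infty$, we also have $D_N(B)\to\infty$ if $\theta(P)\notin\overline B$. Apply Lemma 1. ■

**Proof of Proposition 2.** It suffices to verify Theorem 1(ii) for $g(c+)$. The left side is symmetric, and the sensitivity bounds add.

Let $M_j$ be the average outcome of the first $j$ individuals in the infinite sequence with $X_i\in(c,c+1/j)$. Whether individual $i$ is among them is determined by $X_i$ and the earlier records. By the Azuma–Hoeffding inequality, the average of their errors $Y_i-g(X_i)$ exceeds $\eta$ in absolute value with probability at most $2e^{-2j\eta^2}$. The Borel–Cantelli lemma gives $M_j\to g(c+)$ almost surely.

Let $J_N$ be the largest $j$ such that at least $j$ of $X_1,\ldots,X_N$ lie in $(c,c+1/j)$. Set $T_N=M_{J_N}$, or $T_N=0$ if there is no such $j$. Let $J_{k,N}$ be the same index computed from records $k+1,\ldots,N$. For fixed $k$, it tends to infinity almost surely.

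Alter the first $k$ records arbitrarily. The altered dataset selects some index $j\ge J_{k,N}$. Its average shares at least $j-k$ terms with $M_j$. Its distance from $g(c+)$ is therefore at most
$$\sup_{j\ge J_{k,N}}\Big(|M_j-g(c+)|+\frac kj\Big),$$
which tends to zero almost surely. This proves both strong consistency and vanishing sensitivity to the first $k$ records.

That sensitivity is Borel. The estimator depends on each altered $X_i$ through finitely many intervals and is affine in the altered outcomes, so its extremes are attained within a fixed finite set of alterations. ■

**Proof of Proposition 3.** We verify Theorem 4(iii). For any Borel set $C$, both $Q(C)$ and $E_Q[Y1_C]$ are continuous in the countable family $C\cap\{Y>r\}$, with $r$ rational. This follows by approximating $Y$ uniformly with step functions.

(a) Take
$$f_n(Q)=E_Q[Y\mid c<X<c+1/n]-E_Q[Y\mid c-1/n<X<c].$$
The denominators are positive throughout the model. Thus the $f_n$ are continuous in a countable family of sets, and they converge to the jump.

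(b) Take nested finite partitions $\Pi_n$ that generate the Borel sets of the covariate space. Put
$$f_n(Q)=\sum_{C\in\Pi_n}Q(X\in C)\big(E_Q[Y\mid D=1,X\in C]-E_Q[Y\mid D=0,X\in C]\big),$$
where cells of probability zero contribute zero.

A cell of positive probability contains both treatment arms with positive probability, so its term is continuous at $Q$. For a cell of probability zero, continuity follows because the term is bounded in absolute value by the probability of the cell.

By martingale convergence, the ratio $E[DY\mid\Pi_n]/E[D\mid\Pi_n]$ converges almost surely to $E[Y\mid D=1,X]$. The same holds for the untreated. Bounded convergence then shows that $f_n(Q)$ converges to the average treatment effect. ■
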